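\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Prob}{\operatorname{Prob}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title{Particle Gaussian Mixture Filtering in Polynomial Time for a Fixed Number of Modes with Bounded Weight Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gaussian mixture filters rest on the premise that the predicted densities of a nonlinear system are mixtures of a few Gaussians. We ask whether this premise, made about the exact filter only, is enough for efficient filtering. Suppose that the exact predicted law of the state and measurement, of total dimension $d$, is a mixture of $k$ nonsingular Gaussians at each of $T$ steps, and that no mixture weight grows by more than a factor $B$ over that period. For fixed $k$, we construct a filter that runs in expected time polynomial in $d$, $T$, $B$ and $1/\epsilon$. On data generated by the system, it is within $\epsilon$ of the exact posterior in total variation at all $T$ steps, with probability at least $1-2\epsilon$. The filter sees the system only through a simulator. It needs no forgetting of initial conditions, no smoothness of the dynamics and no separation of the modes. The hypothesis may be violated by an inverse polynomial amount that does not depend on $d$. When the mixtures are exact and their weights change only in the measurement update, no bound on the weights is needed. The method follows a coarse clustering by a concave maximization whose output is, up to a small error, no farther from the exact density than the law of the ensemble was.
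\end{abstract}

\section{Introduction}

The Kalman filter is tractable because the densities it computes stay Gaussian. Gaussian sum filters \cite{SA} carry the idea to multimodal problems by representing the densities as Gaussian mixture models (GMMs). Particle filters need no such representation, but their ensemble size can grow exponentially with the dimension \cite{BBL}. It is therefore natural to ask whether a nonlinear filtering problem is tractable whenever its solution is a mixture of a few Gaussians.

Raihan and Chakravorty \cite{RC} take this view, which they call a compressive assumption. Their particle Gaussian mixture (PGM) filter propagates an ensemble, clusters it into a GMM and applies a Kalman update to each mode. They argue that polynomially many particles suffice. Their analysis assumes a perfect clustering algorithm and exponential forgetting of initial conditions. It also assumes that the prediction of the \emph{approximate} posterior is a GMM. For nonlinear dynamics this does not follow from the same property of the exact posterior.

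Better clustering does not by itself remove these assumptions. A mixture of $k$ Gaussians can be learned in polynomial time for fixed $k$ \cite{MV}, even from contaminated samples \cite{BDJKKV}. In a filter, however, the error of one fit is the contamination of the next. The guarantee of \cite{BDJKKV} turns an error $e$ into $O(e^{c})$ with $c<1$. Even a guarantee of $2e$ would call for an initial accuracy that is exponentially small in the horizon.

In this paper we add a correction step to the PGM filter and prove that the result is a polynomial-time filter. The hypothesis (Assumption~\ref{A}) concerns only the exact predicted laws of state and measurement. They must be close to mixtures of a fixed number of Gaussians, whose weights grow by at most a factor $B$. The weights may be arbitrarily small and may decay at any rate. The cost of accuracy $\epsilon$ over $T$ steps in dimension $d$ is then $(dTB/\epsilon)^{C}$, where $C$ depends only on $k$ (Proposition~\ref{P1}). For a single Gaussian, or weights bounded below, small departures from the hypothesis accumulate at most linearly in time, with absolute constants (Proposition~\ref{P2}). We know of no earlier polynomial-time guarantee under such a hypothesis alone, even for $k=1$. The exponent $C$ is large, and we make no claim about practical performance.

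The proof uses clustering only to locate the modes roughly. This determines a linear space of polynomial dimension that contains the square root of the exact density to very high accuracy. A regularized likelihood is concave on that space, and its first-order condition shows that fitting barely increases the distance to the exact density. Prediction does not increase that distance, and conditioning does not increase it in mean square. The errors of successive steps therefore add.

Section~\ref{sec:pre} describes the model and the hypothesis. Section~\ref{sec:filter} presents the filter, its analysis and its relation to earlier work. Section~\ref{sec:impl} counts the operations, and Section~\ref{sec:ex} gives two examples.

\section{Preliminaries: Mixture Model Filtering}
\label{sec:pre}

Let $X_n$ be the state and $Z_n$ the measurement, and write $Y_n=(X_n,Z_n)\in\R^d$, with $d\ge2$. The initial state has a law $\pi_0$ from which we can sample. Given the past, $Y_n$ has law $K_n(X_{n-1},\cdot)$, where the Markov kernel $K_n$ may depend on the earlier measurements $Z_{1:n-1}$. The filter has access only to a \emph{simulator}, which returns an independent draw from $K_n(x,\cdot)$ for a chosen $x$. The randomness of the filter and simulator is independent of that of the system.

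For a law $\mu$ on pairs $(x,z)$, let $\mu^z$ be the conditional law of $x$ given $z$. The exact predicted law $p_n$ and posterior $\pi_n$ satisfy
\begin{equation}
p_n=\pi_{n-1}K_n,\qquad \pi_n=p_n^{Z_n}.
\end{equation}
If $\mu$ is a GMM, then $\mu^z$ is obtained by a Kalman update of each mode and a Bayes update of the weights.

We write $\TV$ for total variation distance, which is half the $L_1$ distance. We also use the Hellinger affinity and the associated sine distance,
\begin{equation}
A(\mu,\nu)=\int\sqrt{d\mu\,d\nu},\qquad D(\mu,\nu)=\sqrt{1-A(\mu,\nu)^2}.
\end{equation}
The standard inequalities $1-A\le\TV\le D$ relate them. We identify a law with its density when it has one.

\begin{assumption}[parameters $k,T,B,\delta,\epsilon$]\label{A}
There are mixtures $f_n=\sum_{j=1}^k w_{j,n}g_{j,n}$ of nonsingular Gaussians on $\R^d$, whose parameters are measurable functions of $Z_{1:n-1}$, such that with probability at least $1-\epsilon$ the following holds for every $n\le T$:
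\begin{equation}\label{eq:A}
D(p_n,f_n)\le\delta,\qquad w_{j,n}\le B\,w_{j,n'}\quad\text{for all $j$ and all $n'\le n$}.
\end{equation}
\end{assumption}

The mixtures $f_n$ are unknown to the filter. For a linear measurement with nonsingular Gaussian noise, it is enough to make the assumption about the predicted law of the state. The growth condition holds in two basic cases.
\begin{enumerate}
\item \textbf{Weights bounded below.} If all nonzero weights are at least $w$, we may take $B=k/w$, after splitting one component into identical copies to fill the unused indices. The number of distinct modes may then change at every step.
\item \textbf{Weights unchanged by prediction.} Suppose that $p_n=f_n$ and that $w_{j,n+1}$ is the Bayes update of $w_{j,n}$ by $Z_n$, as in the classical Gaussian sum recursion. Each weight is then a nonnegative martingale. By the maximal inequality, it exceeds $B$ times its value at a given earlier time with probability at most $1/B$. Hence $B=kT/\epsilon$ works, whatever the weights are.
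\end{enumerate}

Our clustering step is the robust learning algorithm of Bakshi, Diakonikolas, Jia, Kane, Kothari and Vempala.

\begin{fact}[{\cite[Theorem 1.6]{BDJKKV}}]\label{F}
For each $k$ there are $C_k\ge1$, $c_k\in(0,1]$ and an algorithm with the following property. It receives $\beta\in(0,1)$ and samples from a law within total variation distance $\beta$ of a GMM $\sum_j w_jg_j$ with at most $k$ components. It uses at most $(d/\beta)^{C_k}$ samples and time, and returns a GMM $\sum_{i=1}^{k'}\hat w_i\hat g_i$ with $k'\le k$. With probability at least $1/2$, the true components can be partitioned into sets $I_0,\dots,I_{k'}$, of total weights $W_0,\dots,W_{k'}$, so that
\[
W_0,\qquad |W_i-\hat w_i|,\qquad \TV(g_j,\hat g_i)\qquad(i\ge1,\ j\in I_i)
\]
are all at most $C_k\beta^{c_k}$.
\end{fact}

As in the statement in \cite{BDJKKV}, we suppress the polynomial dependence of this subroutine on the bit length of the mixture parameters. Elsewhere, real arithmetic, elementary functions, standard random draws and simulator calls have unit cost.

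\section{The Corrected PGM Filter}
\label{sec:filter}

\subsection{The Algorithm}

The filter depends on fixed integers $k\ge1$, $a\ge1$ and $b\ge0$, and on a small precision $\tau>0$. Put
\begin{equation}
\kappa=\frac{c_k}{4},\quad \sigma=\frac{\tau^2}{16},\quad J=\Big\lceil\log_2\frac1\sigma\Big\rceil,\quad M=\Big\lceil\frac{3a}{\kappa}\Big\rceil,\quad L=4M(M+b).
\end{equation}
Let $\cE$ be the set of powers of $1/2$ in $[\tau,\tau^{1/a}]$. We call its elements \emph{scales}. They are the contamination levels for which the filter prepares. The integer $b$ allows mildly non-Gaussian modes, and Proposition~\ref{P1} needs only $b=0$.

A nonsingular GMM $\hat f=\sum_i\hat w_i\hat g_i$ has the following \emph{basic variables}, which are bounded functions of $y\in\R^d$. The first are the membership probabilities $\chi_i=\hat w_i\hat g_i/\hat f$. The others are the coordinates of $\bar\xi_i$. Here $\xi_i(y)$ is an affine change of variables that makes $\hat g_i$ standard normal, and $\bar\xi_i$ is $\xi_i$ with each coordinate clipped to $[-d/\tau,d/\tau]$.

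Given a list of at most $J|\cE|$ such mixtures, each with at most $k$ components, let $m$ be their average. Let $\phi(y)$ be the vector of all functions
\begin{equation}\label{eq:feat}
\sqrt{\hat f(y)/m(y)}\ \times\ \big(\text{a monomial of degree at most $L$ in the basic variables of $\hat f$}\big),
\end{equation}
where $\hat f$ runs over the list. Set $G=(d/\tau)^{C_1}$, with $C_1=C_1(k,a,b)$ so large that $G$ bounds the length of the vector $\phi$, its Euclidean norm at every point, and the coefficient sum in Lemma~\ref{L3} below. Finally, put
\begin{equation}
\lambda=(\sigma/G)^2,\qquad N=\lceil 8G^{12}/\sigma^{11}\rceil,
\end{equation}
and let $\ell$ be the concave function on $\R$ with $\ell(1)=0$ and $\ell'(t)=1/\max(t,\sigma)$. It is the logarithm, continued linearly below $\sigma$.

\begin{algorithm}
\caption{Corrected PGM filter}\label{alg}
Set $\hat\pi_0=\pi_0$. For $n=1,2,\dots$:
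\begin{enumerate}
\item \textbf{Sampling.} Independent particles with law $q_n=\hat\pi_{n-1}K_n$ are produced as needed, by drawing from $\hat\pi_{n-1}$ and calling the simulator.
\item \textbf{Clustering.} For each $\eta\in\cE$, run the algorithm of Fact~\ref{F} on $J$ fresh batches with $\beta=3\eta$. From each output, delete the singular components and those of weight less than $\eta^\kappa/2$, and renormalize. If a run exceeds its time bound or leaves nothing, use $\cN(0,I)$. Form $m$ and $\phi$ from the resulting list.
\item \textbf{Correction.} Draw fresh $y_1,\dots,y_N$ from $q_n$ and $y_1',\dots,y_N'$ from $m$. Compute $\hat\theta$ within distance $\sigma^2/(2G)$ of the maximizer of
\[
\hat\Psi(\theta)=\frac1N\sum_{i=1}^N\Big[\ell\big(\theta\cdot\phi(y_i)\big)-\tfrac12\big(\theta\cdot\phi(y_i')\big)^2\Big]-\frac\lambda2|\theta|^2 .
\]
Put $\hat u=\max(\hat\theta\cdot\phi,\sigma)$, and let $r_n$ be the density proportional to $m\hat u^2$.
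\item \textbf{Measurement update.} Compute $m^{Z_n}$ by the Kalman update of the GMM $m$. Set $\hat\pi_n=r_n^{Z_n}$, that is, $\hat\pi_n(x)\propto m^{Z_n}(x)\,\hat u(x,Z_n)^2$.
\end{enumerate}
\end{algorithm}

Section~\ref{sec:impl} shows that, for every system, one step has expected cost at most $(d/\tau)^{C}$ with $C=C(k,a,b)$. The same bound holds for drawing an exact sample from $\hat\pi_n$.

\subsection{Analysis of the Filter}

We first record how prediction and conditioning act on $D$.

\begin{lemma}\label{L1}
The function $D$ is a metric, and $D(\mu K,\nu K)\le D(\mu,\nu)$ for every Markov kernel $K$. If $\nu$ has a positive density and $Z$ is drawn from the $z$-marginal of $\mu$, then
\begin{equation}\label{eq:cond}
\E\,D(\mu^Z,\nu^Z)^2\le D(\mu,\nu)^2 .
\end{equation}
\end{lemma}
\begin{proof}
The number $D(\mu,\nu)$ is the sine of the angle between two unit vectors $\sqrt{d\mu}$ and $\sqrt{d\nu}$, and this angle lies in $[0,\pi/2]$. Angles obey the triangle inequality, and $t\mapsto\sin\min(t,\pi/2)$ is nondecreasing and subadditive. So $D$ is a metric. The second claim is the data processing inequality for $A$. For the third, disintegration and the Cauchy--Schwarz inequality give
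\[
A(\mu,\nu)=\int A(\mu^z,\nu^z)\sqrt{d\mu_Z\,d\nu_Z}\le\big(\E\,A(\mu^Z,\nu^Z)^2\big)^{1/2},
\]
where $\mu_Z$ and $\nu_Z$ are the marginals.
\end{proof}

Next we define the densities that the fit must not move away from. For a scale $\eta$, write $\gamma=\eta^\kappa$, so that $\eta\le\gamma$. Let $\cF_\eta$ consist of all densities
\begin{equation}\label{eq:class}
f=\sum_j w_j\,g_jP_j^2
\end{equation}
with at most $k$ terms, where $w_j\ge\gamma$, each $g_j$ is a nonsingular Gaussian, and each $P_j$ is a polynomial of degree at most $b$ with $\int P_j^2g_j=1$ and $\int(P_j-1)^2g_j\le\eta^2$. For $b=0$ these are the GMMs whose weights are at least $\gamma$.

We say that a nonsingular GMM $\hat f=\sum_i\hat w_i\hat g_i$ \emph{matches} $f$ if the terms of \eqref{eq:class} can be partitioned into sets $I_i$, of total weights $W_i$, with
\begin{equation}\label{eq:match}
|W_i/\hat w_i-1|\le\gamma,\qquad \TV(g_j,\hat g_i)\le\gamma^2\quad(j\in I_i).
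\end{equation}
In the rest of the analysis, $\tau$ is smaller than a positive constant that depends only on $k,a,b$. Since $\gamma\le\tau^{\kappa/a}$, this makes $\gamma$ small at every scale.

\begin{lemma}\label{L2}
Let $\eta\in\cE$, $f\in\cF_\eta$ and $D(q_n,f)\le2\eta$. With probability at least $1-\sigma$, some mixture in the list of Step 2 matches $f$.
\end{lemma}
\begin{proof}
Let $f^\circ=\sum_jw_jg_j$. Then $A(f,f^\circ)\ge\sum_jw_j\int P_jg_j\ge1-\eta^2/2$, so $D(f,f^\circ)\le\eta$ and $\TV(q_n,f^\circ)\le3\eta$. With probability at least $1-2^{-J}\ge1-\sigma$, one of the runs at scale $\eta$ satisfies the conclusion of Fact~\ref{F}. Its error bound is $C_k(3\eta)^{c_k}\le3C_k\gamma^4\le\gamma^3$.

All true weights are at least $\gamma$, so $I_0$ is empty. A component with $I_i$ empty has weight at most $\gamma^3$ and is deleted. Any other component has weight at least $\gamma-\gamma^3$. It is also nonsingular, being at total variation distance less than one from a nonsingular Gaussian, so it is kept. The kept weights sum to at least $1-k\gamma^3$. After renormalization, $|W_i/\hat w_i-1|\le2\gamma^2+k\gamma^3\le\gamma$.
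\end{proof}

A match is much less accurate than the ensemble from which it was computed. The next lemma shows that it still determines a space in which $\sqrt f$ can be represented almost exactly.

\begin{lemma}\label{L3}
Let $\eta\in\cE$, and suppose that $\hat f$ matches $f\in\cF_\eta$. There is a polynomial $v$ of degree at most $L$ in the basic variables of $\hat f$ such that $v\ge0$ on $\R^d$, the absolute values of its coefficients sum to at most $(kd)^C$, and
\begin{equation}\label{eq:approx}
\Big\|\sqrt f-v\sqrt{\hat f}\Big\|_{L_2(\R^d)}\le C\gamma^M\le\sigma .
\end{equation}
The constant $C$ depends only on $b$ and $M$.
\end{lemma}
\begin{proof}
We use Gaussian hypercontractivity \cite[Chapter 5]{Janson}: under any Gaussian law, a polynomial $P$ of degree $s$ satisfies $\|P\|_p\le(p-1)^{s/2}\|P\|_2$ for $p\ge2$. The estimates below are needed for finitely many $p$, all determined by $M$, so constants may depend on $p$.

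\emph{One component.} Fix $j\in I_i$ and work in the coordinates $\xi=\xi_i$. Then $\hat g_i=\cN(0,I)$ and $g_j=\cN(\mu,S)$, where $S$ has eigenvalues $s_1,\dots,s_d$. Norms are taken under $\hat g_i$. Since $A(g_j,\hat g_i)\ge1-\gamma^2$,
\[
-\log A(g_j,\hat g_i)=\frac14\mu^{\mathsf T}(I+S)^{-1}\mu+\frac12\sum_l\log\frac{1+s_l}{2\sqrt{s_l}}\le2\gamma^2 .
\]
Each logarithm is at least a positive constant times $\min\{(s_l-1)^2,1\}$. Hence $|\mu|+\|S-I\|_F\le C\gamma$, where $\|\cdot\|_F$ is the Frobenius norm. The quadratic polynomial $Q_j=\log(g_j/\hat g_i)$ has
\[
\E Q_j=\frac12\sum_l\Big(1-\frac1{s_l}-\log s_l\Big)-\frac12\mu^{\mathsf T}S^{-1}\mu,\qquad
\operatorname{Var}Q_j=\frac12\|I-S^{-1}\|_F^2+|S^{-1}\mu|^2 .
\]
Both are $O(\gamma^2)$, so $\|Q_j\|_2\le C\gamma$. Hypercontractivity gives $\|Q_j^l\|_p/l!\le(Cpl\gamma)^l/l!\le(Cep\gamma)^l$. Summing the exponential series, we obtain
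\begin{equation}\label{eq:exp}
\|e^{\pm Q_j}-1\|_p\le C\gamma,\qquad\Big\|e^{Q_j}-\sum_{l<M}Q_j^l/l!\Big\|_p\le C\gamma^M .
\end{equation}
By the Cauchy--Schwarz inequality and hypercontractivity under $g_j$,
\begin{equation}\label{eq:P}
\|P_j-1\|_p^p\le\Big(\int|P_j-1|^{2p}g_j\Big)^{1/2}\Big(\int e^{-Q_j}\hat g_i\Big)^{1/2}\le(C\gamma)^p .
\end{equation}

\emph{One cluster.} Define
\[
h_i=\sum_{j\in I_i}\frac{w_j}{\hat w_i}\,e^{Q_j}P_j^2-1 .
\]
Let $\tilde h_i$ be the polynomial in $\xi_i$ obtained by truncating each exponential as in \eqref{eq:exp}. Its degree is at most $2(M+b-1)$. By \eqref{eq:match}, \eqref{eq:exp}, \eqref{eq:P} and H\"older's inequality, $\|h_i\|_p\le C\gamma$ and $\|h_i-\tilde h_i\|_p\le C\gamma^M$. In particular $\|\tilde h_i\|_2\le C$. Expanding in orthonormal Hermite polynomials shows that the absolute values of the coefficients of $\tilde h_i$ sum to at most $d^C$.

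Let $\bar h_i$ be $\tilde h_i$ evaluated at $\bar\xi_i$. Both functions are bounded by $d^C(1+|\xi_i|)^C$. They agree outside an event of probability at most $2d\,e^{-d^2/(2\tau^2)}$. Since $\tau\le\gamma$, the Cauchy--Schwarz inequality gives $\|\tilde h_i-\bar h_i\|_p\le C\gamma^M$.

\emph{The mixture.} We have $f/\hat f=1+h$ with $h=\sum_i\chi_ih_i$. Put $\bar h=\sum_i\chi_i\bar h_i$. For any functions $\psi_i$, Jensen's inequality gives
\[
\int\Big|\sum_i\chi_i\psi_i\Big|^p\hat f\le\sum_i\hat w_i\int|\psi_i|^p\hat g_i .
\]
Therefore, with norms now taken under $\hat f$,
\begin{equation}\label{eq:h}
\|h\|_{8M}+\|\bar h\|_{8M}\le C\gamma,\qquad\|h-\bar h\|_{8M}\le C\gamma^M .
\end{equation}

\emph{The square root.} Let $R(t)$ be the square of the Taylor polynomial of degree $M-1$ of $(1+t)^{1/4}$ at zero. For $t\ge-1$ and all real $t'$,
\[
|\sqrt{1+t}-R(t)|\le C(|t|^M+|t|^{2M}),\qquad |R(t)-R(t')|\le C|t-t'|(1+|t|+|t'|)^{2M}.
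\]
The first bound is Taylor's theorem for $|t|\le1/2$, and a growth bound otherwise. Set $v=R(\bar h)$, which is a square and hence nonnegative. These two bounds, \eqref{eq:h} and H\"older's inequality give $\|\sqrt{1+h}-v\|_2\le C\gamma^M$. This is the first inequality in \eqref{eq:approx}. The second holds because $\gamma^M\le\tau^3$. The bounds on the degree and the coefficients follow by substituting $\bar h$ into $R$.
\end{proof}

We now analyze the correction. The next lemma does not require $q_n$ to be close to anything, or even to have a density.

\begin{lemma}\label{L4}
Fix $m$ and $\phi$, and let $f$ be a density. Suppose that some $v=\theta_0\cdot\phi$ with $|\theta_0|\le G$ is nonnegative on $\R^d$ and satisfies $\|\sqrt f-v\sqrt m\|_{L_2(\R^d)}\le\sigma$. Then, with probability at least $1-\sigma$,
\[
D(r_n,f)\le D(q_n,f)+\tau .
\]
\end{lemma}
\begin{proof}
Write $q=q_n$. The function $\E\hat\Psi$ is strongly concave. Let $\theta_*$ be its maximizer, let $u=\max(\theta_*\cdot\phi,\sigma)$, and let $r_*$ be the density proportional to $mu^2$. The gradient vanishes at $\theta_*$, so
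\begin{equation}\label{eq:foc}
\E_q[\phi/u]=\E_m[(\theta_*\cdot\phi)\phi]+\lambda\theta_* .
\end{equation}
Take the inner product with $\theta_*$. As $\theta_*\cdot\phi\le u$, we get $\E_m(\theta_*\cdot\phi)^2+\lambda|\theta_*|^2\le1$. Thus
\begin{equation}\label{eq:norm}
\E_mu^2\le1+\sigma^2,\qquad|\theta_*|\le G/\sigma .
\end{equation}
Next take the inner product of \eqref{eq:foc} with $\theta_0$. Since $v\ge0$ and $\lambda|\theta_*||\theta_0|\le\sigma$,
\[
\E_q[v/u]\le\E_m[uv]+\sigma .
\]
Let $q^{\rm ac}$ be the density of the absolutely continuous part of $q$. The pointwise inequality $2\sqrt{mq^{\rm ac}}\le q^{\rm ac}/u+mu$, multiplied by $v\ge0$, gives
\[
\int v\sqrt{mq^{\rm ac}}\le\tfrac12\E_q[v/u]+\tfrac12\E_m[uv]\le\E_m[uv]+\sigma/2 .
\]
Replace $v\sqrt m$ by $\sqrt f$ on both sides and use \eqref{eq:norm}. This yields
\[
A(q,f)\le\tfrac32\sigma+\sqrt{1+\sigma^2}\,\big(A(r_*,f)+\sigma\big)\le A(r_*,f)+4\sigma .
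\]
Hence $D(r_*,f)^2\le D(q,f)^2+8\sigma$.

It remains to bound the sampling error. The vector $\nabla\hat\Psi(\theta_*)$ has mean zero. Its random part consists of two independent averages, with terms bounded by $G/\sigma$ and $G^3/\sigma$. Its second moment is therefore at most $2G^6/(\sigma^2N)$. By strong concavity, the maximizer of $\hat\Psi$ is within $|\nabla\hat\Psi(\theta_*)|/\lambda$ of $\theta_*$. By Chebyshev's inequality, this exceeds $\sigma^2/(2G)$ with probability at most $8G^{12}/(\sigma^{10}N)\le\sigma$.

Outside that event, $|\hat\theta-\theta_*|\le\sigma^2/G$, so $|\hat u-u|\le\sigma^2\le\sigma u$ everywhere. The number $D(r_n,r_*)$ is the distance in $L_2$ from $\sqrt{r_*}$ to the line spanned by $\hat u\sqrt m$, so it is at most $\sigma$. The claim follows from $\sqrt{8\sigma}+\sigma\le4\sqrt\sigma=\tau$.
\end{proof}

\begin{corollary}\label{C1}
Let $\eta\in\cE$, $f\in\cF_\eta$ and $D(q_n,f)\le2\eta$. With probability at least $1-\tau^2$ over Steps 1--3, we have $D(r_n,f)\le D(q_n,f)+\tau$.
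\end{corollary}
\begin{proof}
By Lemma~\ref{L2}, the list contains a match $\hat f$ with probability at least $1-\sigma$. Multiply the polynomial of Lemma~\ref{L3} by $\sqrt{\hat f/m}$. By \eqref{eq:feat} and the choice of $G$, the product satisfies the hypothesis of Lemma~\ref{L4}. The total failure probability is at most $2\sigma\le\tau^2$.
\end{proof}

The next lemma propagates this estimate in time. It allows the scale to depend on the data. The filter does not need to know which scale is in use, because it pools the features of all of them.

\begin{lemma}\label{L5}
For $n\le T$, let $\eta_n\in\cE$ and $\epsilon_n\in(0,\infty]$ be measurable functions of $Z_{1:n-1}$. Suppose that $\epsilon_1\le\dots\le\epsilon_T$, and that $\epsilon_n\le\eta_n$ whenever $\epsilon_n$ is finite. Put $\Delta_n=\inf_{f\in\cF_{\eta_n}}D(p_n,f)$. Then
\begin{equation}\label{eq:prop}
\Prob\big(D(\hat\pi_n,\pi_n)>\epsilon_n\text{ for some }n\le T\big)\le\Big(\sum_{n=1}^T\Big\|\frac{2\Delta_n+4\tau}{\epsilon_n}\Big\|_2\Big)^2,
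\end{equation}
where $\|\cdot\|_2$ is the root mean square and $1/\infty=0$.
\end{lemma}
\begin{proof}
Let $e_n=D(\hat\pi_n,\pi_n)$, so that $e_0=0$. Let $\cH_n$ be generated by the measurements and the randomness of the filter up to time $n$. Define
\[
U_1=\frac{2\Delta_1}{\epsilon_1},\qquad U_n=\frac{e_{n-1}}{\epsilon_{n-1}}+\frac{2\Delta_n}{\epsilon_n}\quad(2\le n\le T),\qquad U_{T+1}=\frac{e_T}{\epsilon_T}.
\]
Each $\cF_\eta$ is separable, so $U_n$ is $\cH_{n-1}$-measurable. We claim that for $n\le T$,
\begin{equation}\label{eq:step}
\E\big[(e_n/\epsilon_n)^2\mid\cH_{n-1}\big]\le(U_n+4\tau/\epsilon_n)^2\qquad\text{on }\{U_n\le1\}.
\end{equation}
This is trivial if $\epsilon_n=\infty$. Otherwise $e_{n-1}+2\Delta_n\le\epsilon_nU_n\le\eta_n$. Condition on $\cH_{n-1}$ and choose $f\in\cF_{\eta_n}$ with $D(p_n,f)\le\Delta_n+\tau$. By Lemma~\ref{L1},
\[
D(q_n,f)\le e_{n-1}+\Delta_n+\tau\le2\eta_n .
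\]
Corollary~\ref{C1} and the triangle inequality give $D(r_n,p_n)\le\epsilon_nU_n+3\tau$, except with probability $\tau^2$. Given $\cH_{n-1}$ and $r_n$, the measurement $Z_n$ is drawn from the $z$-marginal of $p_n$. By \eqref{eq:cond} and $D\le1$,
\[
\E[e_n^2\mid\cH_{n-1}]\le(\epsilon_nU_n+3\tau)^2+\tau^2\le(\epsilon_nU_n+4\tau)^2,
\]
which proves \eqref{eq:step}.

Let $\nu$ be the first $n$ with $U_n>1$, or $T+1$ if there is none. For $n\le T$, let $V_n=U_\nu$ on $\{\nu\le n\}$ and $V_n=e_n/\epsilon_n$ on $\{\nu>n\}$. Both events belong to $\cH_{n-1}$. By \eqref{eq:step} and Minkowski's inequality,
\[
\|V_n\|_2\le\|U_{n\wedge\nu}\|_2+\|4\tau/\epsilon_n\|_2 .
\]
To obtain the stated form, we keep the two increments together. Put $V_0=0$. On $\{\nu\ge n\}$ we have $U_{n\wedge\nu}=V_{n-1}+2\Delta_n/\epsilon_n$, and on $\{\nu<n\}$ we have $U_{n\wedge\nu}=V_{n-1}$. Hence \eqref{eq:step} gives
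\[
\|V_n\|_2\le\|U_{n\wedge\nu}+4\tau/\epsilon_n\|_2\le\|V_{n-1}\|_2+\|(2\Delta_n+4\tau)/\epsilon_n\|_2 .
\]
So $\E V_T^2$ is at most the right side of \eqref{eq:prop}. Finally, $V_T=U_\nu$. If $e_n>\epsilon_n$ for some $n\le T$, then $U_{n+1}>1$, and so $U_\nu>1$. Markov's inequality completes the proof.
\end{proof}

We can now prove the main result. Small weights are handled by discarding modes in the analysis. Each discarded mode moves the argument to a coarser scale, and the growth condition ensures that this happens at most $k-1$ times.

\begin{proposition}\label{P1}
For every $k$ there is a constant $C$ with the following property. Let $T\ge1$, $B\ge1$ and $\epsilon\in(0,1/2)$, and suppose that Assumption~\ref{A} holds with
\[
\delta\le\Big(\frac{\epsilon}{TB}\Big)^{C}.
\]
Then Algorithm~\ref{alg}, with $a,b,\tau$ chosen from $k,T,B,\epsilon$ alone, has expected total cost at most $(dTB/\epsilon)^C$ and satisfies
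\begin{equation}
\Prob\Big(\max_{n\le T}\TV(\hat\pi_n,\pi_n)>\epsilon\Big)\le2\epsilon .
\end{equation}
The probability is over the measurements generated by the system and the randomness of the filter.
\end{proposition}
\begin{proof}
Put $g=\lceil6/\kappa\rceil$, $a=2g^{k-1}$ and $b=0$. Let $\zeta$ be the largest power of $1/2$ that is at most $\min\{\zeta_k,\epsilon/(8kTB)\}$, where $\zeta_k>0$ is a sufficiently small constant depending on $k$. Set
\[
\tau=\zeta^a,\qquad\eta_{(s)}=\zeta^{\,g^{k-1-s}}\quad(0\le s\le k-1).
\]
These numbers $\eta_{(s)}$ are increasing in $s$ and belong to $\cE$. They satisfy
\[
\tau\le\eta_{(s)}^2,\qquad\eta_{(s)}\le\zeta,\qquad\eta_{(s-1)}^\kappa\le\eta_{(s)}^6\quad(s\ge1).
\]
For large $C$ we have $\delta\le\tau$, and the cost bound follows from Section~\ref{sec:impl}.

Call a time $n$ \emph{good} if \eqref{eq:A} holds at times $1,\dots,n$. This event is determined by $Z_{1:n-1}$. We maintain a set of retired indices, initially empty, and write $s$ for its size. At a good time $n$, we repeat the following as long as possible: retire an index $j$, not yet retired, that has $w_{j,n}<\eta_{(s)}^\kappa$.

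If $s\ge1$, every retired index had weight less than $\eta_{(s-1)}^\kappa$ when it was retired. By \eqref{eq:A}, the current total weight $\omega$ of the retired indices satisfies
\[
\omega\le kB\eta_{(s)}^6\le\eta_{(s)}^4 .
\]
This also holds for $s=0$. If $s=k-1$, the remaining index has weight at least $1-\zeta^4\ge\zeta^\kappa$ and cannot be retired. So $s\le k-1$ always, and the procedure is well defined.

At a good time, put $\eta_n=\epsilon_n=\eta_{(s)}$, with $s$ taken after the retirements. At other times put $\eta_n=\zeta$ and $\epsilon_n=\infty$. These choices satisfy the hypotheses of Lemma~\ref{L5}.

At a good time, delete the retired components from $f_n$ and renormalize. The result $f$ belongs to $\cF_{\eta_n}$. Since $f_n\ge(1-\omega)f$, we have $A(f_n,f)\ge\sqrt{1-\omega}$, and so $D(f_n,f)\le\sqrt\omega\le\eta_n^2$. Hence $\Delta_n\le\tau+\eta_n^2\le2\eta_n^2$, and
\[
(2\Delta_n+4\tau)/\epsilon_n\le8\eta_n\le8\zeta .
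\]
At other times this ratio is zero. By Lemma~\ref{L5}, except with probability $(8T\zeta)^2\le\epsilon$, we have $\TV(\hat\pi_n,\pi_n)\le\zeta\le\epsilon$ at every good time. By Assumption~\ref{A}, all times up to $T$ are good with probability at least $1-\epsilon$.
\end{proof}

When no mode has to be discarded, the filter tolerates much larger departures from the mixture hypothesis.

\begin{proposition}\label{P2}
Fix $k,a,b$, and let $\eta$ be a power of $1/2$ that is sufficiently small in terms of $k,a,b$. Put $\delta_n^2=\E\inf_{f\in\cF_\eta}D(p_n,f)^2$. Algorithm~\ref{alg} with $\tau=\eta^a$ has expected cost at most $(d/\eta)^{C(k,a,b)}$ per step. For every system, every $T$ and every $\epsilon\in(0,\eta]$,
\begin{equation}
\Prob\Big(\max_{n\le T}\TV(\hat\pi_n,\pi_n)>\epsilon\Big)\le\frac1{\epsilon^2}\Big(2\sum_{n=1}^T\delta_n+4T\eta^a\Big)^2 .
\end{equation}
\end{proposition}
\begin{proof}
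Apply Lemma~\ref{L5} with $\eta_n=\eta$ and $\epsilon_n=\epsilon$.
\end{proof}

For stationary systems, forgetting removes the dependence on the horizon.

\begin{corollary}\label{C2}
Suppose that $K_n$ depends neither on $n$ nor on past measurements, and that $\pi_0$ is invariant for the state. Suppose also that, for some $C_0\ge1$ and $\rho\in(0,1)$ and all $t<n$,
\begin{equation}\label{eq:forget}
\TV\big(\pi_n,\operatorname{Law}(X_n\mid Z_{n-t+1:n})\big)\le C_0\rho^t\quad\text{almost surely}.
\end{equation}
Let $T=\lceil\log(C_0/\epsilon)/(1-\rho)\rceil$, and assume the hypotheses of Proposition~\ref{P1} for this $T$. Then there is a filter with expected cost at most $(dTB/\epsilon)^C$ per step such that $\Prob(\TV(\hat\pi_n,\pi_n)>2\epsilon)\le2\epsilon$ for every $n$.
\end{corollary}
\begin{proof}
At time $n$, run Algorithm~\ref{alg} from $\pi_0$ on the last $\min(n,T)$ measurements. By stationarity, Proposition~\ref{P1} applies to this window. Omitting the earlier measurements costs at most $C_0\rho^T\le\epsilon$.
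\end{proof}

The forgetting assumption of \cite{RC} implies \eqref{eq:forget} in this setting. Its constant $C_0$ enters the choice of $T$ only through $\log C_0$, so it may be exponential in $d$.

\begin{remark}[The number of modes]
The case $T=1$, with a kernel that ignores its input and an independent measurement, contains the problem of learning a mixture of $k$ Gaussians. That problem has statistical query complexity $d^{\Omega(k)}$ \cite{DKS}. An exponent that grows with $k$ is therefore to be expected.
\end{remark}

\begin{remark}[Non-Gaussian modes]
In Proposition~\ref{P2} with $b>0$, each mode may differ from a Gaussian by an amount of order $\eta$ at every step. That difference does not accumulate. Only the part not captured by the polynomial factors in \eqref{eq:class} enters $\delta_n$.
\end{remark}

\begin{remark}[The growth condition]
The condition on $B$ is a real restriction of our result. For example, Proposition~\ref{P1} gives no polynomial bound when the dynamics feed a mode gradually from an exponentially small weight to a weight of order one. Such a mode spends many steps at a weight comparable to the current error, where Fact~\ref{F} need not locate it. We do not know whether a polynomial-time filter exists in that case.
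\end{remark}

\subsection{Relationship to other Nonlinear Filters}

The cycle of sampling, clustering and Kalman updating is that of \cite{RC}. There the number of particles is divided by the mode weights, and it involves constants that depend on the current densities. Proposition~\ref{P1} gives a bound on the whole computation, without a clustering oracle, forgetting, or any hypothesis about the prediction of approximate posteriors. Our bound on the ensemble size is much larger than the order $d^2$ suggested in \cite{RC}.

For $k=1$, the closest result is that of Carrillo, Hoffmann, Stuart and Vaes \cite{CHSV}. They bound the error of the mean field ensemble Kalman filter and of the Gaussian projected filter by the distance of the exact joint predicted laws from Gaussians. Assumption~\ref{A} is of the same kind. Their theorem for the ensemble Kalman filter concerns bounded models with Gaussian noise, and its constant comes from a Gronwall argument over the horizon. Proposition~\ref{P2} is for a different algorithm and metric. It holds for a finite ensemble and an arbitrary kernel, and its constants depend on neither the dimension nor the horizon.

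Other guarantees use structure of the model. Local particle filters \cite{RvH} rely on weak spatial interactions. The Gaussian mixture approximations of Crisan and Li \cite{CL} converge as the number of components tends to infinity. Filters built from nonnegative quadratic models \cite{CCGR} approximate smooth transition densities.

Several ideas in the proof come from elsewhere. Hellinger geometry underlies the projection filter of Brigo, Hanzon and Le Gland \cite{BHL}. Inequality \eqref{eq:cond} is the classical form of the submartingale property of fidelity \cite{Rouchon}. Bousquet, Kane and Moran \cite{BKM} construct estimators that are nearly as close to every member of a finite class as the sampling law is, in total variation. Corollary~\ref{C1} is a local analogue that can be computed in polynomial time for Gaussian mixtures. Replacing a Hellinger affinity by an expectation under the sampling law is familiar from robust estimation \cite{Baraud}. Squared polynomial corrections go back to Gallant and Nychka \cite{GN}. Coarse Gaussian estimates are refined by polynomial factors in \cite{LM}, and by polynomial approximation of square roots of density ratios in \cite{PSD}. Those works estimate a single density. Our contribution is an efficient fit whose error coefficient is one, so that it can be iterated, and the resulting guarantee for filtering.

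\section{Filter Implementation}
\label{sec:impl}

We verify that one step has expected cost at most $(d/\tau)^{C}$, with $C=C(k,a,b)$. No assumption on the system is used here.
\begin{enumerate}
\item \textbf{Clustering.} There are $J|\cE|=O(\log^2(1/\tau))$ runs, and each is stopped after at most $(d/\tau)^{C_k}$ operations. The GMM $m$ has at most $kJ|\cE|$ components. The maps $\xi_i$ are obtained from Cholesky factors. The vector $\phi$ has at most $G$ entries, each of which can be evaluated in polynomial time.

\item \textbf{Correction.} The function $\hat\Psi$ is $\lambda$-strongly concave, and its gradient has Lipschitz constant at most $3G^2/\sigma^2$. The argument for \eqref{eq:norm} also applies to empirical averages, so its maximizer has norm at most $G/\sigma$. Gradient ascent from zero reaches the required accuracy in $O((G/\sigma)^4\log(G/\sigma))$ iterations. Each iteration costs $O(NG)$ once the features have been evaluated.

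\item \textbf{Measurement update.} The Kalman update of $m$ costs $O(d^3)$ per component. It uses the joint means and covariances of state and measurement, so no likelihood function is needed.

\item \textbf{Sampling.} The bound on the maximizer gives $\sigma\le\hat u\le2G^2/\sigma$ everywhere. To sample from $\hat\pi_n$, draw $x$ from $m^{Z_n}$ and accept it with probability $\big(\sigma\hat u(x,Z_n)/(2G^2)\big)^2$. The accepted point has exactly the law $\hat\pi_n$. The expected number of trials is at most $4G^4/\sigma^4$, for every value of $Z_n$. The informative part of the measurement has been absorbed by the Kalman update, so this step does not suffer from particle depletion.
\end{enumerate}
Since $G$, $N$ and $1/\sigma$ are bounded by fixed powers of $d/\tau$, the claim follows.

\section{Examples}
\label{sec:ex}

\subsection{Example 1}
Consider a discrete-time version of the Bene\v{s} model \cite{Benes}. Fix a vector $\alpha$ and a matrix $H$. Let $X_0$ have law $\frac12\cN(\alpha,I)+\frac12\cN(-\alpha,I)$, and let
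\[
X_n=X_{n-1}+S_n\alpha+W_n,\qquad Z_n=HX_n+V_n,
\]
where $W_n$ and $V_n$ are independent standard normal vectors, and $S_n=\pm1$ with probability $\frac12(1\pm\tanh(\alpha\cdot X_{n-1}))$. The transition density is that of a standard random walk multiplied by
\[
e^{-|\alpha|^2/2}\cosh(\alpha\cdot x_n)/\cosh(\alpha\cdot x_{n-1}).
\]
These factors telescope, so the law of the path is an equal mixture of two random walks with drifts $\pm\alpha$. Hence each $p_n$ is a mixture of two Gaussians. Its weights are the conditional probabilities of the two drifts, which are martingales. Assumption~\ref{A} holds with $k=2$, $\delta=0$ and $B=2T/\epsilon$, for every $\alpha$ and $H$.

The modes may overlap, and one weight may decay exponentially. The prediction of a single Gaussian is in general not a GMM. Proposition~\ref{P1} nevertheless applies, and the filter is told neither $\alpha$, nor $H$, nor the form of the model.

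\subsection{Example 2}
Take any system that satisfies Assumption~\ref{A}. Before the transition at time $n$, apply to the state any Markov kernel that preserves $\pi_{n-1}$. This kernel may depend on past measurements, and it may be a discontinuous deterministic map. The laws $p_n$ do not change, so Proposition~\ref{P1} holds with the same parameters. The prediction of an approximate posterior, however, can be made very irregular in this way. Thus the hypothesis gives no smoothness of the dynamics, which is why Lemma~\ref{L4} must hold for arbitrary $q_n$.

\section{Conclusions}

For a fixed number of modes whose weights grow by at most a polynomial factor, the premise behind Gaussian mixture filtering is enough to make filtering possible in polynomial time. It has to hold only for the exact predicted laws, and only to an inverse polynomial accuracy that does not depend on the dimension. Coarse clustering suffices, because a concave correction prevents its errors from compounding. The main open question is whether the growth condition can be removed. It would also be useful to find a version of the correction with a small exponent.

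\end{document}
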